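# The van Trees inequality from a recentered Cramér-Rao bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of the multi-dimensional van Trees inequality of Gassiat, Pollard and Stoltz. The model is differentiable in quadratic mean at every point of an open set. The prior density and the target are absolutely continuous along almost every coordinate line, the prior density vanishes at the finite border, and the integrals in the inequality converge absolutely. We write the Cramér-Rao bound of the original model around a well-chosen center. It then differs from the integrand of the van Trees inequality by one derivative, whose integral is zero. No joint score is constructed, and there is a single integration by parts. Separate second moments of the statistic and of the target are not needed, nor is a border condition on the target.

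## 1. Introduction

**Where the question comes from.** The manuscript of Gassiat, Pollard and Stoltz [2013] grew out of an examination problem: can the inequality of van Trees [1968] be deduced from the Cramér-Rao bound when the model is only Hellinger differentiable? Its authors made such a deduction through an auxiliary location model, at the price of extra assumptions. For their main result (Theorem 1 therein) they therefore gave a separate, longer argument. We show that the deduction costs no extra assumption if one stays with the original model.

**Two routes to Bayesian lower bounds: joint scores versus bias functions.** The usual route introduces the score of the joint distribution of the observation and the parameter. It computes the variance of this score and its covariance with the estimation error, then applies the Cauchy-Schwarz inequality. Gill and Levit [1995] follow it under pointwise regularity of the densities, as does Young [2026] for an augmented inequality. Gassiat et al. [2013] follow it under $\mathbb L_2$-differentiability. The published successor of their manuscript, Gassiat and Stoltz [2024], has the simplest proof under such assumptions that we know of, and is our benchmark.

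A second route writes the Cramér-Rao bound at each parameter value in terms of the bias, and then integrates against the prior. This idea is not ours. See Young and Westerberg [1971] and Brown and Gajek [1990], the latter in connection with the bound of Borovkov and Sakhanenko [1980]. Ben-Haim and Eldar [2009] treat vector parameters in this way, for continuously differentiable densities.

**Our contributions.** We show that the second route gives the full matrix inequality of Gassiat et al. [2013], with a shorter proof. For a bounded scalar statistic and a bounded scalar target $\varphi$, we center the Cramér-Rao bound at $\varphi+v^{\mathrm T}\nabla\log q$, where $q$ is the prior density and $v$ is a fixed vector. The result is

$$\text{integrand of the van Trees inequality}\;\geqslant\;2\,v^{\mathrm T}\nabla(q\times\text{bias}),$$

and the right-hand side integrates to zero. The general case follows by contracting the statistic and the target, which also removes three assumptions.

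We use only Fubini's theorem, dominated convergence, the outer regularity of the Lebesgue measure, and the calculus of absolutely continuous functions on a compact interval. In particular, we prove the criterion for absolute continuity that Gassiat and Stoltz [2024] quote from the literature.

**Outline.** Section 2 fixes the notation and Section 3 proves two classical facts. Section 4 states the inequality and compares our argument to the earlier ones. Section 5 contains the proof.

## 2. Setup and notation

Let $\Theta\subseteq\mathbb R^p$ be open. Let $(\mathbb P_\theta)_{\theta\in\Theta}$ be probability distributions on a measurable space $\mathcal X$, with densities $\xi_\theta^2$, where $\xi_\theta\geqslant0$, with respect to a $\sigma$-finite measure $\mu$. We write $\mathbb E_\theta$ for the expectation under $\mathbb P_\theta$, $\|\cdot\|_\mu$ for the norm of $\mathbb L_2(\mu)$, $\lambda$ for the Lebesgue measure, and $\partial_i$ for $\partial/\partial\theta_i$. Vectors are columns, and $M\succcurlyeq0$ means that $M$ is positive semi-definite.

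**Definition 1** (Differentiability in $\mathbb L_2$). *The model is differentiable in $\mathbb L_2(\mu)$ at $\theta$ if, for some $\dot\xi_\theta\in\mathbb L_2(\mu)^p$,*

$$\big\|\xi_{\theta+h}-\xi_\theta-h^{\mathrm T}\dot\xi_\theta\big\|_\mu=o(\|h\|)\qquad\text{as }h\to0 .$$

*Its Fisher information at $\theta$ is then $\mathcal I(\theta)=4\int\dot\xi_\theta\dot\xi_\theta^{\mathrm T}\,\mathrm d\mu$.*

**Definition 2** (Absolute continuity). *A measurable function on $\Theta$ is absolutely continuous if, for each $i$ and almost every line $L$ parallel to the $i$th axis, it is absolutely continuous in the usual sense on each compact interval contained in $L\cap\Theta$. For vector-valued functions, this is required of each component.*

Such a function has measurable partial derivatives, defined almost everywhere. For $\psi:\Theta\to\mathbb R^s$, we let $\nabla\psi$ be the $p\times s$ matrix $[\partial_i\psi_j]$. For a probability density $q$ on $\Theta$ that is absolutely continuous, we set

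$$\Theta_+=\{\theta\in\Theta:q(\theta)>0\}\qquad\text{and}\qquad\mathcal I_q=\int_{\Theta_+}\frac{\nabla q\,\nabla q^{\mathrm T}}{q}\,\mathrm d\lambda .$$

The following assumption is in force throughout.

**Assumption ($\mathbb L_2$.Diff).** *The model is differentiable in $\mathbb L_2(\mu)$ at every point of $\Theta$.*

It makes the maps $\theta\mapsto\mathbb P_\theta(A)$ continuous, so that risk functions are measurable. The function $\mathcal I$ is measurable too, as a pointwise limit of continuous functions built from difference quotients.

## 3. Two classical facts

### 3.1. The Cramér-Rao bound around an arbitrary center

The first lemma is the standard information inequality (see Pollard [2001; 2005]). We need it only for bounded statistics.

**Lemma 1.** *Let $T$ be a real-valued statistic with $|T|\leqslant K$. Then $\gamma(\theta)=\mathbb E_\theta[T]$ is differentiable at every $\theta\in\Theta$, with $|\partial_i\gamma|\leqslant K\sqrt{\mathcal I_{i,i}}$. Moreover, for all $\theta\in\Theta$, $c\in\mathbb R$ and $v\in\mathbb R^p$,*

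$$\mathbb E_\theta\big[(T-c)^2\big]-2\,v^{\mathrm T}\nabla\gamma(\theta)+v^{\mathrm T}\mathcal I(\theta)\,v\;\geqslant\;0 .\tag{1}$$

*Proof.* The function $\gamma-c$ is the composition of $\theta\mapsto\xi_\theta$ with the continuous quadratic form $g\mapsto\int(T-c)\,g^2\,\mathrm d\mu$ on $\mathbb L_2(\mu)$. By the chain rule it is differentiable, and

$$\nabla\gamma(\theta)=2\int(T-c)\,\xi_\theta\dot\xi_\theta\,\mathrm d\mu\qquad\text{for every }c .$$

Taking $c=0$ and using the Cauchy-Schwarz inequality gives the bound on $\partial_i\gamma$. The formula also shows that the left-hand side of (1) equals $\big\|(T-c)\,\xi_\theta-2\,v^{\mathrm T}\dot\xi_\theta\big\|_\mu^2$. □

### 3.2. A criterion for absolute continuity

For the second lemma, see Titchmarsh [1939, §11.83] or Rudin [1987, Theorem 7.21]. The proof below borrows Rudin's device of a lower semicontinuous majorant. A crude majorant is enough here.

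**Lemma 2.** *If $f$ is differentiable at every point of a compact interval and $f'$ is integrable there, then $f$ is absolutely continuous on that interval.*

*Proof.* As $f'$ is integrable, the sets $\{|f'|\geqslant k\}$, for $k=0,1,2,\ldots$, have summable measures. Enlarge them to open sets $U_k$ that still have summable measures. Then $g=\sum_k\mathbb I_{U_k}$ is integrable. Given $t$, let $m=\lfloor|f'(t)|\rfloor$. On the neighborhood $U_0\cap\dots\cap U_m$ of $t$ we have $g\geqslant m+1>|f'(t)|$. Hence, unless $t$ is the right endpoint,

$$|f(t+h)-f(t)|\leqslant\int_t^{t+h}g\,\mathrm d\lambda\qquad\text{for all small }h>0 .$$

Fix $x<y$. By continuity, there is a largest $t\in[x,y]$ with $|f(t)-f(x)|\leqslant\int_x^tg\,\mathrm d\lambda$, and the display above rules out $t<y$. Thus $|f(y)-f(x)|\leqslant\int_x^yg\,\mathrm d\lambda$ for all $x<y$, which implies absolute continuity. □

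## 4. The van Trees inequality

We fix a prior density $q$ on $\Theta$, a target $\psi:\Theta\to\mathbb R^s$, and a statistic $S:\mathcal X\to\mathbb R^s$.

**Assumption (AC).** *The functions $q$ and $\psi$ are absolutely continuous.*

**Assumption (Border).** *We have $q(\theta)\to0$ as $\theta$ tends to any point of $\mathbb R^p$ that lies on the border of $\Theta$.*

**Assumption (Int).** *The following four quantities are finite:*

$$\mathrm{Tr}(\mathcal I_q),\qquad\int_\Theta\mathrm{Tr}(\mathcal I)\,q\,\mathrm d\lambda,\qquad\int_\Theta\|\nabla\psi\|\,q\,\mathrm d\lambda,\qquad\int_\Theta\mathbb E_\theta\big[\|S-\psi(\theta)\|^2\big]\,q(\theta)\,\mathrm d\theta .$$

Under Assumption Int, the integrals that define the following matrices converge absolutely:

$$R=\int_\Theta\mathbb E_\theta\Big[\big(S-\psi(\theta)\big)\big(S-\psi(\theta)\big)^{\mathrm T}\Big]q(\theta)\,\mathrm d\theta,\qquad G=\int_\Theta\nabla\psi\;q\,\mathrm d\lambda,\qquad J=\mathcal I_q+\int_\Theta\mathcal I\,q\,\mathrm d\lambda .$$

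**Theorem 1** (The van Trees inequality). *Under Assumptions $\mathbb L_2$.Diff, AC, Border and Int,*

$$\begin{bmatrix}R&G^{\mathrm T}\\G&J\end{bmatrix}\succcurlyeq0 .\tag{2}$$

*In particular, $R-G^{\mathrm T}J^{-1}G\succcurlyeq0$ whenever $J$ is invertible.*

This contains Theorem 1 of Gassiat et al. [2013]. That theorem assumes in addition that $q\psi$ vanishes at the border, and that $\mathbb E_\theta[\|S\|^2]$ and $\|\psi\|^2$ are each integrable against $q$. The last two conditions imply the finiteness of the Bayes risk required in Assumption Int. They are strictly stronger, as shown by $\mathbb P_\theta=\mathcal N(\theta,1)$, $S(x)=x$, $\psi(\theta)=\theta$ and a Cauchy prior.

### 4.1. The self-improved form

The strengthening noted by Gassiat et al. [2013, Corollary 3] carries over with the same argument.

**Corollary 1.** *Under the assumptions of Theorem 1, its conclusions hold with $R-mm^{\mathrm T}$ in place of $R$, where $m=\int_\Theta\mathbb E_\theta[S-\psi(\theta)]\,q(\theta)\,\mathrm d\theta$.*

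*Proof.* Apply Theorem 1 to $S-m$. □

### 4.2. Comparison to the proof of Gassiat and Stoltz [2024]

**What is shared.** Three elements of our proof are already in theirs: the reduction to bounded functions, the use of Lemma 2 for $\theta\mapsto\mathbb E_\theta[T]$, and integration along coordinate lines over the intervals where $q>0$. Lemma 2 supplies the step marked as needing correction in the proof of Lemma 8 of Gassiat et al. [2013].

**What is removed.** Both earlier proofs are built on the function

$$\Delta(x,\theta)=\frac{\nabla q(\theta)}{2\sqrt{q(\theta)}}\,\xi_\theta(x)+\sqrt{q(\theta)}\;\dot\xi_\theta(x)$$

on $\mathcal X\times\Theta_+$. Working with it involves the following steps.

- One needs a version of $\dot\xi_\theta(x)$ that is jointly measurable in $(x,\theta)$.
- The product of $\Delta$ with the weighted error is expanded into four terms, each of which is shown to be integrable and is evaluated by Fubini's theorem.
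- A lemma of Stokes type is applied twice, once for $\psi$ and once for $\mathbb E_\theta[S]$.
- The Gram matrix of $\Delta$ is computed, and its cross terms are shown to vanish.

Here, one choice of $c$ in (1) replaces the first, second and fourth steps. The third shrinks to a single integration by parts, because the statistic and the target enter it only through the bias.

### 4.3. On the differentiability assumption

**Partial derivatives are enough.** Section 5 uses Lemma 1 only along coordinate lines and at points of $\Theta_+$. It uses Assumption Border only along coordinate lines. So for jointly measurable densities, the same proof works when $\theta\mapsto\xi_\theta$ merely has partial derivatives in $\mathbb L_2(\mu)$ at every point of $\Theta_+$. This covers the inequality in Theorem 12 of Gassiat and Stoltz [2024], without their assumption that $q$ is continuous.

**Differentiability almost everywhere is not enough.** Fact 1 of Gassiat et al. [2013] asserts that it is, but that side claim is false. Take $\Theta=\mathbb R$, a standard normal prior, and $\psi(\theta)=\theta$. Let $\mathbb P_\theta$ be the Dirac mass at $1$ if $\theta\geqslant0$ and at $-1$ otherwise. The model is differentiable at each $\theta\neq0$ with $\mathcal I(\theta)=0$, so that $G=J=1$. Yet $S(x)=\sqrt{2/\pi}\,x$ has $R=1-2/\pi<1$. Theorem 4 of Gassiat and Stoltz [2024] excludes this example by assuming that the maps $\theta\mapsto\mathbb P_\theta(A)$ are absolutely continuous.

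**Lemma 2 is part of the theorem.** Our proof only applies the lemma to functions with a square-integrable derivative, and Theorem 1 implies that case in return. Indeed, let $f$ be such a function on an interval. Take $\mathbb P_\theta=\mathcal N(f(\theta),\sigma^2)$, $S(x)=x$, a smooth $\psi$, and a smooth compactly supported $q$. Then (2) gives

$$\Big(\int q'\psi\Big)^2\leqslant\Big(\sigma^2+\int(f-\psi)^2q\Big)\Big(\mathcal I_q+\sigma^{-2}\int f'^2q\Big).$$

Let $\psi\to f$ uniformly on the support of $q$, then $\sigma\to0$. Finally, let $q$ run through mollifications of the uniform density on $[x,y]$. We obtain $|f(y)-f(x)|^2\leqslant(y-x)\int_x^yf'^2$, which implies that $f$ is absolutely continuous. Any proof of Theorem 1 therefore contains this much real analysis.

## 5. Proof of Theorem 1

Fix $a\in\mathbb R^s$ and $v\in\mathbb R^p$, and let $T=a^{\mathrm T}S$ and $\varphi=a^{\mathrm T}\psi$. Evaluating the quadratic form of the matrix in (2) at $(a,-v)$, we see that we must prove

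$$\int_\Theta\mathbb E_\theta\big[(T-\varphi(\theta))^2\big]\,q(\theta)\,\mathrm d\theta\;-\;2\,v^{\mathrm T}\!\int_\Theta\nabla\varphi\;q\,\mathrm d\lambda\;+\;v^{\mathrm T}Jv\;\geqslant\;0 .\tag{3}$$

The last assertion of the theorem is the case $v=J^{-1}Ga$.

**Step 1: Contracting the statistic and the target.** Replace $T$ and $\varphi$ by $\tau_n(T)$ and $\tau_n(\varphi)$, where $\tau_n(t)=n\arctan(t/n)$. As $\tau_n$ is $1$-Lipschitz, the first term of (3) does not increase. The function $\tau_n(\varphi)$ is absolutely continuous, with gradient $\tau_n'(\varphi)\nabla\varphi$, where $0<\tau_n'\leqslant1$ and $\tau_n'\to1$. By dominated convergence, the second term tends to its original value. The third term is unchanged. It therefore suffices to prove (3) when $|T|\leqslant K$ and $|\varphi|\leqslant K$ for some $K$.

**Step 2: Recentering the Cramér-Rao bound.** Let $\gamma(\theta)=\mathbb E_\theta[T]$, and let $b=\gamma-\varphi$ be the bias, so that $|b|\leqslant2K$. On $\Theta_+$, set $\rho=v^{\mathrm T}\nabla q/q$. At almost every $\theta\in\Theta_+$, inequality (1) with $c=\varphi(\theta)+\rho(\theta)$ reads

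$$\mathbb E_\theta\big[(T-\varphi)^2\big]-2\rho b+\rho^2-2\,v^{\mathrm T}(\nabla\varphi+\nabla b)+v^{\mathrm T}\mathcal I\,v\;\geqslant\;0 .$$

Multiplying by $q$ and rearranging gives

$$\Big(\mathbb E_\theta\big[(T-\varphi)^2\big]-2\,v^{\mathrm T}\nabla\varphi+v^{\mathrm T}\mathcal I\,v+\rho^2\Big)\,q\;\geqslant\;2\,v^{\mathrm T}\big(b\nabla q+q\nabla b\big)\;=\;2\,v^{\mathrm T}\nabla(qb).\tag{4}$$

The integral over $\Theta_+$ of the left-hand side of (4) is the left-hand side of (3). It remains to show that $\int_{\Theta_+}\partial_i(qb)\,\mathrm d\lambda=0$ for each $i$.

**Step 3: The derivative integrates to zero.** By Lemma 1,

$$|\partial_i(qb)|\leqslant2K\,|\partial_iq|+K\,q\sqrt{\mathcal I_{i,i}}+q\,|\partial_i\varphi| .$$

All three terms are integrable on $\Theta_+$ by Assumption Int, using the Cauchy-Schwarz inequality for the first two. By Definition 2 and Fubini's theorem, almost every line $L$ parallel to the $i$th axis thus has two properties:

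- $q$ and $\varphi$ are absolutely continuous on the compact intervals of $L\cap\Theta$;
- $q$, $q\sqrt{\mathcal I_{i,i}}$ and $\partial_i(qb)$ are integrable on $L\cap\Theta_+$.

Fix such a line and identify it with $\mathbb R$. The set $L\cap\Theta_+$ is open in $L$. Let $(\alpha,\beta)$ be one of its countably many components.

On a compact interval $[x,y]\subset(\alpha,\beta)$, the density $q$ is bounded away from $0$. Hence $\partial_i\gamma$, which exists everywhere and is bounded by $K\sqrt{\mathcal I_{i,i}}$, is integrable on $[x,y]$. By Lemma 2, $\gamma$ is absolutely continuous on $[x,y]$, and then so is $qb$. Therefore

$$\left|\int_x^y\partial_i(qb)\,\mathrm d\theta_i\right|=\big|(qb)(y)-(qb)(x)\big|\leqslant2K\big(q(x)+q(y)\big).\tag{5}$$

At each end of $(\alpha,\beta)$, we have $\liminf q=0$. This holds by continuity if the end lies in $\Theta$, by Assumption Border if it lies on the border of $\Theta$, and by integrability of $q$ if it is infinite. Let $x\to\alpha$ and $y\to\beta$ in (5) along sequences on which $q\to0$. We get $\int_\alpha^\beta\partial_i(qb)\,\mathrm d\theta_i=0$. Summing over the components and integrating over the lines gives $\int_{\Theta_+}\partial_i(qb)\,\mathrm d\lambda=0$. □
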